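\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\X}{{\mathbb X}}
\newcommand{\Y}{{\mathbb Y}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\M}{{\cal M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf Meta Dynamic Programming for Signalling and Control of POMDPs: A Sharp Finite-State Reduction and Long-Run Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous signalling and control of a partially observable Markov decision process (POMDP) leads to a ``meta'' dynamic program for directed information, whose state is a distribution over posterior distributions. We determine how much this second level is worth, assuming that the cost and the information radius of the observation kernel are bounded. Suppose there are $d$ hidden states and the horizon $n$ is divided into $k$ blocks. We show that the meta value is within $k(\frac{d-1}{2}\log n+O(1))$ of the value of an ordinary POMDP with the same hidden states. The kernels may vary with time, and the leading term is best possible when $k=n^{o(1)}$. For fixed finite alphabets, this gives an approximation scheme that is polynomial in the horizon. We then treat time-invariant POMDPs on Polish spaces whose transition laws are totally bounded in total variation. Without any ergodicity assumption, the meta value per unit time converges, and its limit is affine in the meta state. The limit is characterized by necessary and sufficient dynamic programming conditions, and it is approached by horizon-independent strategies that never compute the meta state. For finite alphabets, finite-memory strategies suffice.
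\end{abstract}

\section{Introduction}

In the classical theory of partially observable Markov decision processes (POMDPs), a single information state is enough for optimal control: the posterior distribution of the hidden state \cite{smallwood}. Matters change when the actions must also carry a message to a decoder that sees only the outputs. The payoff is then directed information \cite{massey}, and the posterior of the controller is itself hidden from the decoder.

Charalambous, Louka and Stavrou \cite{cls} solve this problem over a finite horizon by a meta dynamic program (DP). Its state is the decoder's conditional distribution of the controller's posterior. Their main result \cite[Theorem~3.6]{cls} gives necessary and sufficient conditions of optimality on this space. The same second-level state was used for Markov channels by Tatikonda and Mitter \cite{tm}, whose infinite-horizon results rest on a solution of an average cost optimality equation.

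Two difficulties remain. First, the meta state is infinite-dimensional even when there are two hidden states. Finite-dimensional programs are known for special channels, such as unifilar ones \cite{trapdoor}, and for upper bounds \cite{duality}. The general alternative is a concave program of size exponential in the horizon \cite{naiss}. See \cite{survey} for a recent survey.

Second, the information-theoretic expression $C_{FB}(\kappa)$ for the control-coding capacity is a per unit time limit, whose existence is assumed in \cite[Theorem~2.2]{cls}. Limits of this kind are known for the best and the worst initial state \cite{pwg}, and under connectivity or indecomposability conditions \cite{trapdoor,dabora,shemuel}. For a prescribed initial distribution without such conditions, recent work uses an upper limit \cite{majumdar}.

Long-run values are known to exist for finite POMDPs without signalling \cite{rsv,renault11,rv,vz,csz}, and for certain games with second-order beliefs \cite{gov}. In those models the payoff is linear in the law of the trajectory, whereas directed information is not.

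\subsection{Main Contributions}

We address both difficulties by bounding the value of the second information state. All results assume a bounded cost and an observation kernel of bounded information radius. Both conditions hold for every time-invariant POMDP with finite alphabets.
\begin{itemize}
\item For $d$ hidden states, Polish action and observation spaces, and time-varying kernels, we replace the meta DP by a classical POMDP recursion over $k$ blocks. Its state space has dimension $d-1$. The loss is at most $\frac{d-1}{2}\log n+O(1)$ per block, and the leading term is sharp for $k=n^{o(1)}$ (see Theorems~\ref{thm:red} and~\ref{thm:sharp}).
\item For fixed finite alphabets, we compute the value per unit time within $\eps$ in $n^{O(1/\eps)}$ operations (see Corollary~\ref{cor:ptas}).
\item For time-invariant POMDPs whose transition laws are totally bounded in total variation, we extend the necessary and sufficient conditions of \cite{cls} to the infinite horizon. No mixing or connectivity is needed. It follows that $C_{FB}(\kappa)$ exists for every $\kappa$ above the minimal long-run cost (see Theorem~\ref{thm:inf} and Corollary~\ref{cor:cap}).
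\item For every time-invariant POMDP with finite alphabets, we show that finite-memory strategies approach the long-run value (see Theorem~\ref{thm:fm}).
\end{itemize}

Several tools are borrowed. The reduction combines the splitting of beliefs of Aumann and Maschler \cite{am} with the polytope approximation of Bronshtein and Ivanov \cite{bi}. Its sharpness rests on the familiar cost of $\frac12\log n$ per unknown parameter \cite{cb}. The cluster point and minimax arguments for the long run follow Renault \cite{renault11,renault14}, and the characterization by excessive functions is modeled on \cite{rv}. The finite-memory construction adapts the super-supports of Chatterjee, Saona and Ziliotto \cite{csz}, which build on the ergodic analysis of \cite{vz}.

Section~\ref{sec:model} sets up the model and recalls the meta DP. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} concludes.

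\section{POMDPs, Signalling, and the Meta Value Function}\label{sec:model}

This section fixes the model and the assumptions. It also describes strategies in a form that is convenient for comparing them.

\subsection{Notation}

Logarithms are natural. $\M(\X)$ is the set of probability measures (PMs) on a Polish space $\X$, and $\|\xi-\xi'\|\triangleq\sup_E|\xi(E)-\xi'(E)|$. We write ${\mathbb D}$ for relative entropy, $H$ for entropy, and $H_b\le\log2$ for the binary entropy function. Also $Y_s^t\triangleq(Y_s,\dots,Y_t)$ and $Y^t\triangleq Y_1^t$. For a function $w$ of $\xi\in\M(\X)$ and a PM $\mu$ on $\M(\X)$, we put $\widehat w(\mu)\triangleq\int w\,d\mu$.

\subsection{The POMDP and Its Signalling Schemes}

The state, action and observation spaces $\X,\A,\Y$ are Polish. Given the past and $(X_t,A_t)=(x,a)$, the pair $(Y_t,X_{t+1})$ has law
\[
Q_t(dy|x,a)\,S_{t+1}(dx'|x,a,y),
\]
and the cost is $\gamma_t(x,a)$. All these data are Borel. Their time index is dropped when they are time-invariant.

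\begin{assumptions}(Boundedness and compactness)\\
(A1) There are constants $K,\Gamma$ and PMs $\nu_t$ such that ${\mathbb D}(Q_t(\cdot|x,a)\|\nu_t)\le K$ and $0\le\gamma_t(x,a)\le\Gamma$, for all $t,x,a$.\\
(A2) The POMDP is time-invariant, and the family $\{S(\cdot|x,a,y)\}_{x,a,y}$ is totally bounded for $\|\cdot\|$.
\end{assumptions}

Condition (A1) is always in force, and (A2) is used only where stated. For finite $\Y$ one may take $K=\log|\Y|$. Every time-invariant POMDP with finite $\X$ satisfies (A2). So does the system $X_{t+1}=F(X_t,A_t)+N_t$ in ${\mathbb R}^p$, if $F$ is bounded and the i.i.d.\ noise has a density, because translation is continuous in $L^1$.

By (A1), $Q_t$ has a Borel density $q_t$ with respect to $\nu_t$. Put $\PP_t(dy|a,\xi)\triangleq\int Q_t(dy|x,a)\xi(dx)$, and define the filter
\[
{\bf T}_{t+1}(y,a,\xi)\triangleq
\frac{\int S_{t+1}(\cdot|x,a,y)\,q_t(y|x,a)\,\xi(dx)}{\int q_t(y|x,a)\,\xi(dx)}.
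\]
It is set equal to $\xi$ when the ratio is undefined.

\begin{definition}(Schemes and strategies)
A \emph{scheme} consists of a joint law of $(U,X_1)$ and Borel maps $A_t=f_t(U,Y^{t-1})$. Here $U$ is a Polish-valued variable known only to the controller. Let
\[
\Xi_t\triangleq\PP(X_t\in\cdot\,|U,Y^{t-1}).
\]
The scheme \emph{starts from} $\mu$ if $\Xi_1$ has law $\mu$.

A \emph{strategy} $\sigma$ consists of a law of $U$ and maps $f_t$. It is run from $\xi\in\M(\X)$ by drawing $X_1\sim\xi$ independently of $U$.
\end{definition}

By Bayes' rule, $\Xi_{t+1}={\bf T}_{t+1}(Y_t,A_t,\Xi_t)$. Strategies are the randomized strategies $P_t(da_t|a^{t-1},y^{t-1})$ of \cite{cls}, with the randomization collected in $U$. For them, $\Xi_t$ is the first information state of \cite{cls}.

Fix a multiplier $\lambda\ge0$ and define
\begin{align*}
r_t&\triangleq I(U;Y_t|Y^{t-1})-\lambda\E\gamma_t(X_t,A_t),\\
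J_n&\triangleq\sum_{t=1}^nr_t=I(U;Y^n)-\lambda\E\sum_{t=1}^n\gamma_t(X_t,A_t).
\end{align*}
Given $(U,Y^{t-1})$, the output $Y_t$ has law $\PP_t(\cdot|A_t,\Xi_t)$. The information term of $r_t$ therefore equals $I(A_t,\Xi_t;Y_t|Y^{t-1})$. In particular, for a strategy, $I(U;Y^n)$ is the directed information $I(A^n\to Y^n)$. Convexity of ${\mathbb D}$ and (A1) give
\begin{equation}
-\lambda\Gamma\le r_t\le K.\label{eq:range}
\end{equation}
We put $B\triangleq K+\lambda\Gamma$. The payoff of $\sigma$ run from $\xi$ is written $J_n(\xi,\sigma)$.

\subsection{The Meta Value Function}

Let $V_n(\mu)$ be the supremum of $J_n$ over schemes starting from $\mu$, and let
\[
v_n(\xi)\triangleq V_n(\delta_\xi)=\sup_\sigma J_n(\xi,\sigma).
\]
Let $C_{FB,n}(\kappa)$ be the supremum of $I(A^n\to Y^n)$ over strategies run from $\PP_{X_1}$ whose expected cost is at most $n\kappa$. Its Lagrangian value is $v_n(\PP_{X_1})$.

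The meta state $\widehat\Xi_t$ is the law of $\Xi_t$ given $Y^{t-1}$. For time-invariant data, the meta DP operator is
\[
({\cal T}h)(\mu)\triangleq\sup_{\pi}\big\{I(A,\Xi;Y)-\lambda\E\gamma(X,A)+\E h(\mu_Y)\big\}.
\]
Here $(\Xi,A,X,Y)$ has law $\mu(d\xi)\pi(da|\xi)\xi(dx)Q(dy|x,a)$, and $\mu_Y$ is the law of ${\bf T}(Y,A,\Xi)$ given $Y$.

The equations of \cite[Theorems~3.6 and~3.7]{cls} read $V_{n+1}={\cal T}V_n$. The discounted value $V^\beta\triangleq\sup\sum_t\beta^{t-1}r_t$, $0<\beta<1$, of the same Borel decision model is universally measurable and satisfies \cite[Chapter~9]{bs}
\begin{equation}
V^\beta={\cal T}(\beta V^\beta).\label{eq:disc}
\end{equation}
We use (\ref{eq:disc}) only in Theorem~\ref{thm:inf}(2).

\section{From Two Information States to One}\label{sec:main}

The argument has five steps. The first provides estimates that are used throughout. The second concerns a finite horizon, and the last three concern the long run.

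{\bf Step \#1:} We compare the payoffs of related schemes. For time-varying data, a scheme that begins at time $m+1$ uses the kernels from that time on.

\begin{lemma}(Comparison of schemes)\label{lem:cmp}\\
{\bf (1) Side information.} Let $Z$ be finite-valued and jointly distributed with $(U,X_1)$, and run the scheme without reference to $Z$. Let $J_n^z$ be the payoff of the scheme conditioned on $Z=z$. Then
\[
\Big|J_n-\sum_z\PP(Z=z)J_n^z\Big|\le H(Z).
\]
{\bf (2) Perturbation.} Suppose two schemes have the same $U$ and the same maps, and $\|\Xi_1-\Xi_1'\|\le\delta\le1$ a.s. Then
\[
|J_n-J_n'|\le nB\delta+2H_b(\delta)\le nB\delta+2.
\]
{\bf (3) Shift.} Given a scheme, consider the scheme with private variable $(U,Y^m)$ and initial state $X_{m+1}$ that continues with the same maps. It starts from the law of $\Xi_{m+1}$, and its payoffs satisfy $J'_n\ge J_{m+n}-J_m$ for all $n$.\\
{\bf (4) Restart.} After time $m\ge0$, let the controller select a strategy $\sigma$ from a finite list, as a Borel function of $(U,Y^m)$, and run it with fresh randomness. Then $J_1,\dots,J_m$ are unaffected, and
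\[
J_{m+n}-J_m\ge\E J_n(\Xi_{m+1},\sigma),\quad\forall n.
\]
\end{lemma}

\begin{proof}
{\bf (1)} The expected costs average exactly. By the chain rule,
\[
I(U;Y^n|Z)-I(U;Y^n)=I(Z;Y^n|U)-I(Z;Y^n),
\]
and both terms on the right lie in $[0,H(Z)]$.

{\bf (2)} We may assume $0<\delta<1$. The measure $\Xi_1\wedge\Xi_1'$ has mass at least $1-\delta$. Let $\zeta$ be its normalization. Then
\[
\Xi_1=(1-\delta)\zeta+\delta\zeta_1,\qquad\Xi_1'=(1-\delta)\zeta+\delta\zeta_1',
\]
where the PMs $\zeta,\zeta_1,\zeta_1'$ are Borel functions of $U$. In each scheme, let $Z$, independent of $U$, select the component from which $X_1$ is drawn. On the first component the two schemes coincide. On the second their payoffs differ by at most $nB$, by (\ref{eq:range}). Now apply (1) to both schemes.

{\bf (3)} Use $I(U,Y^m;Y_{m+1}^{m+n})\ge I(U;Y_{m+1}^{m+n}|Y^m)$.

{\bf (4)} The fresh variable $U'$ is independent of $(U,Y^m,X_{m+1})$, and
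\[
I(U,U';Y_{m+1}^{m+n}|Y^m)\ge I(U';Y_{m+1}^{m+n}|U,Y^m).
\]
Given $(U,Y^m)$, the continuation is $\sigma$ run from $\Xi_{m+1}$.
\end{proof}

By (4) with $m=0$, a finite mixture of strategies earns at least the average of their payoffs, at all horizons simultaneously.

{\bf Step \#2:} Let $\X=\{1,\dots,d\}$ with $d\ge2$, and let $\Delta\triangleq\M(\X)$. In this step the kernels, the costs, and the spaces $\A,\Y$ may vary with time.

Divide $\{1,\dots,n\}$ into $k$ consecutive blocks. For a strategy $\sigma$ for block $j$, let $\rho_j(x,\sigma)$ be its payoff over that block when run from $\delta_x$. Define $W_{k+1}\triangleq0$ and
\begin{align}
W_j(\xi)&\triangleq\sup_\sigma F_j(\xi,\sigma),\qquad\xi\in\Delta,\label{eq:W}\\
F_j(\xi,\sigma)&\triangleq\sum_x\xi(x)\rho_j(x,\sigma)+\E_\xi^\sigma W_{j+1}(\Xi'),\nonumber
\end{align}
where $\Xi'$ is the posterior at the end of the block. This is the DP of a classical $k$-stage POMDP. Its hidden state is $x$, its action is $\sigma$, its observation is the block of actions and outputs, and its reward is $\rho_j(x,\sigma)$.

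We use the following theorem of \cite{bi}. There is a constant $b_d$ such that, for $0<\delta\le1$, every compact convex set in ${\mathbb R}^d$ of diameter at most $3$ contains at most $b_d\delta^{-(d-1)/2}$ points whose convex hull is within Hausdorff distance $\delta$ of the set. Put
\[
\ell_n\triangleq\frac{d-1}{2}\log(1+nB)+\log(d\,b_d)+\sqrt d+3 .
\]
Our first main theorem compares (\ref{eq:W}) with the meta DP.

\begin{theorem}(Reduction of the meta DP to a classical DP)\label{thm:red}
Suppose (A1) holds and $|\X|=d$. For every division of the horizon into $k$ blocks, the following statements hold.\\
{\bf (1)} For every $\mu\in\M(\Delta)$,
\begin{equation}
-k\log d\le V_n(\mu)-\widehat W_1(\mu)\le k\,\ell_n.\label{eq:red1}
\end{equation}
{\bf (2)} For every $\xi\in\Delta$,
\begin{equation}
v_n(\xi)-W_1(\xi)\le(k-1)\ell_n+\log d.\label{eq:red2}
\end{equation}
{\bf (3)} For every $\eta>0$, there are Borel maps $\xi\mapsto\sigma_j(\xi)$ with finite range that attain the suprema in (\ref{eq:W}) within $\eta$. Applying them to the posterior at the beginning of each block gives, from every $\mu$,
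\[
J_n\ge V_n(\mu)-k(\ell_n+\log d+\eta).
\]
\end{theorem}

\begin{proof}
\emph{Convexity.} Let $n_j$ be the total length of blocks $j,\dots,k$. We claim that $F_j(\cdot,\sigma)$ and $W_j$ are suprema of linear functions of $\xi$ with coefficients in $[-\lambda\Gamma n_j,Kn_j]$.

Suppose $W_{j+1}$ is such a supremum over a set ${\cal A}\subset{\mathbb R}^d$. Let ${\bf Y}$ be the outputs of block $j$, and let $X'$ be the state that follows the block. Then
\[
\E_\xi^\sigma W_{j+1}(\Xi')=\sup_\alpha\E_\xi^\sigma\big\{\alpha(U,{\bf Y})(X')\big\},
\]
where $\alpha$ runs over Borel maps with finite range in ${\cal A}$. Each expectation on the right is linear in $\xi$, so the claim follows by induction. Hence $F_j(\cdot,\sigma)$ and $W_j$ are convex, $nB$-Lipschitz, and bounded by $nB$ in absolute value.

\emph{Lower bound.} The Lipschitz property and compactness of $\Delta$ give the maps in (3). Let $\Xi^{(j)}$ be the posterior at the beginning of block $j$. Apply Lemma~\ref{lem:cmp}(4), and then Lemma~\ref{lem:cmp}(1) with $Z$ equal to the first state of the block. This shows that block $j$ pays at least
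\[
\E W_j(\Xi^{(j)})-\E W_{j+1}(\Xi^{(j+1)})-\eta-\log d .
\]
Summing gives $J_n\ge\widehat W_1(\mu)-k(\eta+\log d)$. This proves the left side of (\ref{eq:red1}). Together with the right side, it also proves (3).

\emph{Splitting the posterior.} Fix $j$ and let $\delta=1/(1+nB)$. The set
\[
\{(\xi,s):\ \xi\in\Delta,\ \delta W_j(\xi)\le s\le1\}
\]
is compact and convex, lies in an affine space of dimension $d$, and has diameter less than $3$. Choose $N\le b_d\delta^{-(d-1)/2}$ points $(\xi_i,s_i)$ in it as in \cite{bi}.

Project $(\xi,\delta W_j(\xi))$ onto their convex hull. Using a triangulation of the hull, write the projection as $\sum_i p_i(\xi)(\xi_i,s_i)$ with Borel weights $p_i$. Put $\xi^\circ\triangleq\sum_ip_i(\xi)\xi_i$. Since $\delta W_j(\xi_i)\le s_i$, we obtain
\begin{equation}
\|\xi^\circ-\xi\|\le\sqrt d\,\delta,\quad
\sum_ip_i(\xi)W_j(\xi_i)\le W_j(\xi)+1.\label{eq:split}
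\end{equation}

\emph{Upper bound.} Let $V^{(j)}$ be the meta value for blocks $j,\dots,k$, with $V^{(k+1)}=0$. We prove by backward induction that
\begin{equation}
V^{(j)}(\mu)\le\widehat W_j(\mu)+(k-j+1)\ell_n,\quad\forall\mu.\label{eq:ind}
\end{equation}

Take a scheme for these blocks with initial posterior $\Xi\sim\mu$. Keep $U$ and the maps, but generate the initial state $X$ as follows. Draw $Z$ with $\PP(Z=i|U)=p_i(\Xi)$, and then draw $X\sim\xi_Z$. The new initial posterior is $\Xi^\circ$. By (\ref{eq:split}) and Lemma~\ref{lem:cmp}(2), the total payoff changes by at most $\sqrt d+2$.

Given $Z=i$, the state $X\sim\xi_i$ is independent of $U$. The conditioned scheme is therefore a \emph{strategy} $\sigma_i$ run from $\xi_i$. By Lemma~\ref{lem:cmp}(1) with side information $(Z,X)$, the payoff of the new scheme in block $j$ is at most
\begin{equation}
\sum_i\PP(Z=i)\sum_x\xi_i(x)\rho_j(x,\sigma_i)+\log(Nd).\label{eq:u1}
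\end{equation}

Let $\Xi'$ be the law of $X'$ given $(U,{\bf Y})$ in the new scheme. By Lemma~\ref{lem:cmp}(3) and the induction hypothesis, the later blocks pay at most
\begin{equation}
\E W_{j+1}(\Xi')+(k-j)\ell_n.\label{eq:u2}
\end{equation}
Let $\Xi''$ be the law of $X'$ given $(Z,U,{\bf Y})$. Then $\Xi'=\E\{\Xi''|U,{\bf Y}\}$, and convexity gives
\[
\E W_{j+1}(\Xi')\le\E W_{j+1}(\Xi'').
\]
Given $Z=i$, $\Xi''$ is the final posterior of $\sigma_i$ run from $\xi_i$. So the sum of (\ref{eq:u1}) and (\ref{eq:u2}) is at most
\[
\sum_i\PP(Z=i)F_j(\xi_i,\sigma_i)+\log(Nd)+(k-j)\ell_n .
\]
By (\ref{eq:W}) and (\ref{eq:split}), the first term is at most $\widehat W_j(\mu)+1$. Since $\log(Nd)+1+\sqrt d+2\le\ell_n$, this proves (\ref{eq:ind}), and hence (1).

If $\mu=\delta_\xi$, the scheme is already a strategy. The first block then needs neither the perturbation nor $Z$, and its loss is only $\log d$. This proves (2).
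\end{proof}

The next theorem shows that the leading terms of (\ref{eq:red1}) and (\ref{eq:red2}) cannot be improved when $k=n^{o(1)}$.

\begin{theorem}(Sharpness)\label{thm:sharp}
For each $d\ge2$ there is a constant $c_d$ with the following property. For all $k,m\ge1$, there are a time-varying POMDP with $d$ states, $\lambda=1$ and $B\le1+2\log d$, a division of the horizon $n=(2k-1)m$ into $k$ blocks, and a meta state $\mu$, such that
\begin{equation}
V_n(\mu)-\widehat W_1(\mu)\ge k\Big(\frac{d-1}2\log m-c_d\Big).\label{eq:sharp}
\end{equation}
After one more block of length $m$ is prefixed, the same lower bound holds for $v_{n+m}(\xi)-W_1(\xi)$, for every $\xi$.
\end{theorem}

\begin{proof}
Let $\phi(\xi)\triangleq\log\sum_ae^{\xi(a)-1}$. This function is convex on $\Delta$, with values in $[0,\log d]$. We use two kinds of phases, each of length $m$.

In an \emph{echo phase}, $\A=\Y=\X$, the state is frozen, $Y_t=A_t$, and the cost is $1_{\{x\ne a\}}$. A strategy run from $\xi$ earns
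\[
H(A^m)+\sum_{t=1}^m\E\{\xi(A_t)-1\}\le m\phi(\xi).
\]
The left side is linear in $\xi$. Equality holds for i.i.d.\ actions with law $\pi_\xi(a)\propto e^{\xi(a)}$.

In a \emph{writing phase}, $\A=\Delta$, the output is constant, and the cost is $\phi(a)$. At the $t$-th step of the phase, the state is redrawn from $a_t$ with probability $1/t$ and is otherwise kept. The final posterior is $\bar a=\frac1m\sum_ta_t$. The total cost is at least $m\phi(\bar a)$, with equality for constant actions.

Let each of the first $k-1$ blocks be an echo phase followed by a writing phase, and let the last block be an echo phase. Backward induction in (\ref{eq:W}) gives $W_j=m\phi$ for $1\le j\le k$.

Let $\mu$ be uniform on $\Delta$, and consider the following scheme. In each writing phase, the controller draws an independent $\Xi\sim\mu$ and plays it $m$ times. In each echo phase, it draws i.i.d.\ actions from $\pi_\Xi$, where $\Xi$ is its current posterior. The outputs of different echo phases are independent. Each echo phase earns $m\widehat\phi(\mu)+I(\Xi;A^m)$, and each writing phase costs $m\widehat\phi(\mu)$. Therefore
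\[
V_n(\mu)-\widehat W_1(\mu)\ge k\,I(\Xi;A^m).
\]

The map $\xi\mapsto\pi_\xi$ is a diffeomorphism from the affine hull of $\Delta$ onto the open simplex. Hence the vector $P$ of the first $d-1$ coordinates of $\pi_\Xi$ has finite differential entropy ${\sf h}(P)$. The empirical frequencies $\widetilde P$ of $A^m$ estimate each coordinate of $P$ with mean square error at most $1/(4m)$. The Gaussian entropy bound gives
\begin{align*}
I(\Xi;A^m)&\ge{\sf h}(P)-{\sf h}(P-\widetilde P)\\
&\ge{\sf h}(P)+\frac{d-1}2\log\frac{2m}{\pi e}.
\end{align*}
This proves (\ref{eq:sharp}).

For the last statement, prefix a writing phase as a separate block. Its value in (\ref{eq:W}) is $0$, while the scheme above earns $kI(\Xi;A^m)$.
\end{proof}

\begin{corollary}(Approximation polynomial in the horizon)\label{cor:ptas}
Fix finite alphabets $\X,\A,\Y$ and a bound on $\lambda\Gamma$. For arbitrary time-varying data, $n\ge2$ and $0<\eps<1$, the number $v_n(\xi)/n$ can be computed within $\eps$ using $n^{O(1/\eps)}$ real operations (arithmetic, comparisons, square roots and logarithms).
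\end{corollary}

\begin{proof}
Take $K=\log|\Y|$ and $L=\lceil c\,\eps^{-1}\log n\rceil$, with $c$ chosen below. A strategy for $L$ steps is described by the array
\[
p(a^L\|y^{L-1})=\prod_{t=1}^LP_t(a_t|a^{t-1},y^{t-1}).
\]
These arrays form a polytope in a unit cube. It is given by $n^{O(1/\eps)}$ variables and linear constraints, and it contains a relative ball of radius $|\A|^{-L}$.

Mixing strategies mixes their arrays, so payoffs are concave in $p$. The payoffs and their gradients in the relative interior are explicit sums of $n^{O(1/\eps)}$ terms. The ellipsoid method \cite{ny} maximizes a concave function on a convex body within $\eps$. Its number of steps is polynomial in the dimension and in the logarithms of $1/\eps$, of the oscillation of the function, and of the ratio of the outer and inner radii. This settles the case $n\le L$.

If $n>L$, use $k\le2n/L$ blocks of length at most $L$. The final posterior of a block is a function of $(\xi,a^L,y^L)$ that does not involve $p$. So the continuation term of $F_j$ is linear in $p$, whatever function replaces $W_{j+1}$.

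Solve (\ref{eq:W}) within $\eps$ at the at most $(n+1)^{d-1}$ posteriors whose coordinates are multiples of $1/n$, and round every other posterior to this grid. Each rounding changes $W_j$ by at most $dB$. By (\ref{eq:red1}), the total error is at most
\[
k(\ell_n+\log d+2dB+1).
\]
This is at most $\eps n$ for a constant $c$ that depends only on $d$ and $B$.
\end{proof}

{\bf Step \#3:} From now on (A2) holds, and $\X$ is again Polish. Let $\BB$ be the $\|\cdot\|$-closed convex hull of $\PP_{X_1}$ and all the PMs $S(\cdot|x,a,y)$. For finite $\X$, take $\BB=\Delta$ instead.

By Mazur's theorem $\BB$ is compact, so the norm and weak topologies agree on it. Every mixture of the PMs $S(\cdot|x,a,y)$ is a norm limit of finite mixtures, by total boundedness. Hence the filter stays in $\BB$.

We treat finite horizons and discounting together. Let $\theta$ be a PM on $\{1,2,\dots\}$ with finite mean $|\theta|$, and put $J_\theta\triangleq\sum_n\theta_nJ_n$. Define $V_\theta$ and $v_\theta$ by maximizing $J_\theta$. A Dirac PM gives $V_n$. The choice $\theta_n=(1-\beta)\beta^{n-1}$ gives $V^\beta$, with $|\theta|=1/(1-\beta)$.

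By Lemma~\ref{lem:cmp}(2), with $\delta=\|\xi-\xi'\|$,
\begin{equation}
|J_\theta(\xi,\sigma)-J_\theta(\xi',\sigma)|\le|\theta|B\delta+2H_b(\delta).\label{eq:cont}
\end{equation}
The same bound holds for $v_\theta$. Hence $v_\theta$ is attained on $\BB$, within any positive tolerance, by a Borel choice from a finite list of strategies.

\begin{lemma}(The second level has sublinear value)\label{lem:col}
Suppose (A1) and (A2) hold, and let $N(\delta)$ be the least size of a $\delta$-net of $\BB$. For all $\theta$ and all $\mu\in\M(\BB)$,
\[
0\le V_\theta(\mu)-\widehat v_\theta(\mu)\le e(|\theta|),
\]
where
\[
e(s)\triangleq\inf_{0<\delta<1}\{\log N(\delta)+2B\delta s+4\}=o(s).
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:cmp}(4) with $m=0$.

For the upper bound, take a scheme starting from $\mu$, and let $\xi_Z$ be a point of the net nearest to $\Xi_1$. Drawing $X_1$ from $\xi_Z$ changes $J_\theta$ by at most $|\theta|B\delta+2$. Given $Z$, the new scheme is a strategy run from $\xi_Z$. By Lemma~\ref{lem:cmp}(1), it earns at most $\E v_\theta(\xi_Z)+\log N(\delta)$. Finally, (\ref{eq:cont}) gives $\E v_\theta(\xi_Z)\le\widehat v_\theta(\mu)+|\theta|B\delta+2$.
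\end{proof}

{\bf Step \#4:} For a bounded Borel function $w$ on $\BB$, put
\[
({\cal P}w)(\xi)\triangleq\sup_{a\in\A}\int w({\bf T}(y,a,\xi))\,\PP(dy|a,\xi).
\]
Call $w$ \emph{excessive} if ${\cal P}w\le w$. In that case $\E w(\Xi_t)$ is nonincreasing in $t$ under every scheme. We can now state the second main theorem.

\begin{theorem}(Infinite-horizon meta DP: necessary and sufficient conditions)\label{thm:inf}
Suppose (A1) and (A2) hold. There is a convex, $B$-Lipschitz function $g$ on $\BB$ with the following properties.\\
{\bf (1) Limit.} As $|\theta|\to\infty$, $V_\theta/|\theta|\to\widehat g$ uniformly on $\M(\BB)$. In particular, $V_n/n\to\widehat g$ and $(1-\beta)V^\beta\to\widehat g$.\\
{\bf (2) Necessary Conditions.} We have ${\cal P}g=g$. For each $\eps>0$ there is a bounded universally measurable $h$ such that
\begin{equation}
|{\cal T}h-h-\widehat g|\le\eps\quad\mbox{on }\M(\BB).\label{eq:acoe}
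\end{equation}
{\bf (3) Verification.} Let $w$ be excessive, let $h$ be bounded and universally measurable, and suppose that for some $\eps\ge0$,
\begin{equation}
{\cal T}h\le h+\widehat w+\eps.\label{eq:ver}
\end{equation}
Then $V_n\le n(\widehat w+\eps)+2\sup|h|$ for all $n$. Consequently, $g$ is the least excessive $w$ for which (\ref{eq:ver}) has such a solution $h$ for every $\eps>0$.\\
{\bf (4) Horizon-Independent Strategies.} For each $\eps>0$ there are a constant $c$ and a single control rule such that
\[
J_n\ge n(\widehat g(\mu)-\eps)-c,\quad\forall n,\ \forall\mu\in\M(\BB).
\]
The rule divides time into fixed stages. In each stage it runs a strategy selected from a finite list, using only the value of $\Xi_t$ at the beginning of that stage.
\end{theorem}

\begin{proof}
{\bf (1)} By Lemma~\ref{lem:col}, it suffices to show that $u_\theta\triangleq v_\theta/|\theta|$ converges uniformly. These functions are bounded, and they are equicontinuous by (\ref{eq:cont}). By the Arzel\`a--Ascoli theorem, it suffices to show that they have only one uniform cluster point as $|\theta|\to\infty$. Let $w$ be a cluster point.

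Play an action $a$, and then restart with a strategy that is nearly optimal for $v_\theta(\Xi_2)$. Lemma~\ref{lem:cmp}(4) and $|r_t|\le B$ give $\E v_\theta(\Xi_2)\le v_\theta(\xi)+2B$. Hence $w$ is excessive.

Given $\eps>0$, fix $\theta$ with $\sup|u_\theta-w|\le\eps$ and $e(|\theta|)\le\eps|\theta|$. Define a PM $\omega$ on $\{1,2,\dots\}$ by $\omega_s=\sum_{t\ge s}\theta_t/|\theta|$. For any strategy run from $\xi$ and any $m\ge0$, Lemmas~\ref{lem:cmp}(3) and~\ref{lem:col} give
\begin{align*}
\sum_s\omega_sr_{m+s}&=\frac1{|\theta|}\sum_t\theta_t(J_{m+t}-J_m)\\
&\le\E w(\Xi_{m+1})+2\eps\le w(\xi)+2\eps.
\end{align*}
By (\ref{eq:range}),
\begin{equation}
\Big|J_n-\sum_{m=0}^{n-1}r_{m+s}\Big|\le B\min(s,n).\label{eq:shift}
\end{equation}
Summing the preceding inequality over $0\le m<n$, we obtain
\[
J_n\le n(w(\xi)+2\eps)+B\sum_s\omega_s\min(s,n).
\]
The last sum is $o(n)$, by dominated convergence. So $J_n\le n(w(\xi)+3\eps)+c$, where $c$ does not depend on $n$, $\xi$ or the strategy.

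It follows that $u_{\theta'}\le w+3\eps+c/|\theta'|$ for every $\theta'$. Thus every cluster point is at most $w$. Since $w$ was an arbitrary cluster point, there is only one, and we call it $g$.

The Lipschitz bound follows from (\ref{eq:cont}). Lemma~\ref{lem:cmp}(1) gives, for $0\le p\le1$,
\[
v_n(p\xi+(1-p)\xi')\le pv_n(\xi)+(1-p)v_n(\xi')+\log2,
\]
so $g$ is convex.

{\bf (2)} We have shown that ${\cal P}g\le g$. Lemmas~\ref{lem:cmp}(3) and~\ref{lem:col} give $v_{n+1}\le K+{\cal P}v_n+e(n)$, and so $g\le{\cal P}g$.

For $h=\beta V^\beta$, equation (\ref{eq:disc}) gives ${\cal T}h-h=(1-\beta)V^\beta$. By (1), this yields (\ref{eq:acoe}) when $\beta$ is close to $1$.

{\bf (3)} Take any scheme starting from $\mu$. Given $Y^{t-1}$, the law of $(\Xi_t,A_t,X_t,Y_t)$ has the form used in the definition of $({\cal T}h)(\widehat\Xi_t)$, and the updated meta state is $\widehat\Xi_{t+1}$. Therefore
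\[
r_t+\E h(\widehat\Xi_{t+1})\le\E h(\widehat\Xi_t)+\E w(\Xi_t)+\eps.
\]
Sum over $t\le n$ and use $\E w(\Xi_t)\le\widehat w(\mu)$. This gives the bound on $V_n$, and hence $g\le w+\eps$. By (2), $g$ itself satisfies the conditions, so it is the least such function.

{\bf (4)} Fix $\eta>0$. By (1) and (\ref{eq:range}), there is $M=M(\eta)\ge1$ such that
\begin{equation}
\big|V_\theta(\mu)-|\theta|\widehat g(\mu)\big|\le\eta|\theta|+M-1,\quad\forall\theta,\mu.\label{eq:M}
\end{equation}
We claim that for every $L$ and $\xi$, some strategy $\sigma$ satisfies
\begin{equation}
J_n(\xi,\sigma)>n(g(\xi)-\eta)-M,\quad1\le n\le2L.\label{eq:all}
\end{equation}

Let ${\cal C}$ be the set of $z\in{\mathbb R}^{2L}$ for which some $\sigma$ satisfies $z_n\le J_n(\xi,\sigma)-n(g(\xi)-\eta)$ for all $n\le2L$. Mixing strategies shows that ${\cal C}$ is convex. If the claim fails, ${\cal C}$ is disjoint from the open orthant $\{z:z_n>-M,\ \forall n\}$. A separating functional has nonnegative coefficients, so it can be normalized to a PM $\theta$. Then $v_\theta(\xi)\le|\theta|(g(\xi)-\eta)-M$, which contradicts (\ref{eq:M}).

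The inequalities (\ref{eq:all}) are strict, and both sides are continuous in $\xi$. Hence $\sigma$ can be selected from a finite list as a Borel function of $\xi$.

For such a strategy, (\ref{eq:M}) and Lemma~\ref{lem:cmp}(3) give
\[
J_{2L}\le L(g(\xi)+\eta)+L(\E g(\Xi_{L+1})+\eta)+2M.
\]
Comparing with (\ref{eq:all}) at $n=2L$, we find
\begin{equation}
\E g(\Xi_{L+1})\ge g(\xi)-4\eta-3M/L.\label{eq:keep}
\end{equation}

Now choose $\eta_j>0$ with $\sum_j\eta_j=\eps/8$. Put $M_j=M(\eta_j)$, and choose integers $L_j\ge(M_j+M_{j+1})/\eta_j$. In stage $j$, run for $L_j$ steps the strategy given by (\ref{eq:all}) for $\eta_j$, $L_j$ and the current posterior.

By (\ref{eq:keep}), stage $j$ lowers $\E g(\Xi_t)$ by at most $7\eta_j$. By Lemma~\ref{lem:cmp}(4), the first $t\le L_j$ steps of stage $j$ therefore pay at least
\[
t\big(\widehat g(\mu)-7\eps/8\big)-M_j.
\]
If time $n$ lies in stage $j$, then
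\[
\sum_{i=2}^jM_i\le\sum_{i<j}\eta_iL_i\le n\eps/8.
\]
Hence $J_n\ge n(\widehat g(\mu)-\eps)-M_1$.
\end{proof}

We return to the constrained problem. Let $\kappa_n$ be the infimum of the expected cost per unit time over $n$ steps. Write $v_n^\lambda$ and $g^\lambda$ for the values of $v_n$ and $g$ at $\PP_{X_1}$, with multiplier $\lambda$.

\begin{corollary}(Existence of $C_{FB}(\kappa)$)\label{cor:cap}
Suppose (A1) and (A2) hold. Then $\kappa_\infty\triangleq\lim_n\kappa_n$ exists, and for every $\kappa>\kappa_\infty$,
\[
C_{FB}(\kappa)\triangleq\lim_{n\to\infty}\frac1nC_{FB,n}(\kappa)=\min_{\lambda\ge0}\{g^\lambda+\lambda\kappa\}.
\]
\end{corollary}

\begin{proof}
We have $-\lambda\kappa_n\le v_n^\lambda/n\le K-\lambda\kappa_n$. Since $v_n^\lambda/n$ converges, $\limsup\kappa_n-\liminf\kappa_n\le K/\lambda$ for every $\lambda>0$. So $\kappa_\infty$ exists.

On $(\kappa_n,\infty)$, the function $C_{FB,n}/n$ is nondecreasing and takes values in $[0,K]$. It is concave, by mixing. Weak duality gives
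\[
C_{FB,n}(\kappa)\le v_n^\lambda+n\lambda\kappa,\quad\forall\lambda\ge0.
\]
Equality holds when $\lambda$ is a supergradient of $C_{FB,n}/n$ at $\kappa$. Any such $\lambda$ lies in $[0,K/(\kappa-\kappa_n)]$.

Thus, for any $\Lambda>K/(\kappa-\kappa_\infty)$ and all large $n$,
\[
\frac1nC_{FB,n}(\kappa)=\min_{0\le\lambda\le\Lambda}\Big\{\frac{v_n^\lambda}n+\lambda\kappa\Big\}.
\]
The functions $\lambda\mapsto v_n^\lambda/n$ are $\Gamma$-Lipschitz, so they converge uniformly on $[0,\Lambda]$. The limit of the left side therefore exists. It does not depend on $\Lambda$, which gives the formula.
\end{proof}

{\bf Step \#5:} For finite alphabets, the first information state can also be dropped. A strategy has \emph{finite memory} if $A_t$ is drawn from a fixed kernel given a variable $M_t$ with values in a finite set, where $M_1$ is constant and $M_{t+1}$ is a fixed function of $(M_t,A_t,Y_t)$.

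\begin{theorem}(Finite-memory strategies)\label{thm:fm}
Consider a time-invariant POMDP with finite $\X,\A,\Y$. For every $\xi$ and $\eps>0$, some finite-memory strategy $\sigma$ satisfies
\[
\liminf_{n\to\infty}\frac1nJ_n(\xi,\sigma)\ge g(\xi)-\eps.
\]
\end{theorem}

\begin{proof}
Let $d=|\X|$, and let $G(\xi)$ be the supremum of this lower limit over finite-memory strategies. By Lemma~\ref{lem:cmp}(2) and~(4), $G$ is Lipschitz and excessive. We must show that $G(\xi)\ge g(\xi)$.

\emph{(a) A stationary limit.} For each $n$, take a strategy with $J_n\ge v_n(\xi)-1$, and an independent time $\tau$ uniform on $\{1,\dots,n\}$. Put $U'=(\tau,U,Y^{\tau-1})$ and $\Xi^*=\Xi_\tau$.

Renumber time so that $\tau$ becomes $0$. Write $O_s=(X_s,A_s,Y_s)$, padded by a constant before the start. Along a subsequence, the law of $(\Xi^*,(O_s)_{s\in{\mathbb Z}})$ converges weakly, and in the limit $(O_s)$ is stationary. Let $R_s\triangleq(A_t,Y_t)_{t<s}$. The limit has the following properties:
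\begin{itemize}
\item[(i)] $(Y_0,X_1)$ has law $QS$ given $(O_{-\infty}^{-1},X_0,A_0)$;
\item[(ii)] $X_0$ has law $\Xi^*$ given $(\Xi^*,R_0)$;
\item[(iii)] $\E G(\Xi^*)\le G(\xi)$;
\item[(iv)] $A_0$ is independent of $X_{-\infty}^0$ given $R_0$.
\end{itemize}
Properties (i)--(iii) hold before the limit. They pass to it by testing against continuous functions of $\Xi^*$ and finitely many coordinates.

To prove (iv), work before the limit. Put $N_s=(A_t,Y_t)_{0\le t<s}$ and $\Phi_s=I(X_0^s;U'|N_s)$. Since $A_s$ is a function of $(U',N_s)$,
\[
\Phi_s=I(X_0^s;A_s|N_s)+I(X_0^s;U'|N_s,A_s).
\]
The last term equals $I(X_0^{s+1},Y_s;U'|N_s,A_s)$, which is at least $\Phi_{s+1}$. Hence
\[
\sum_{s\ge0}I(X_0^s;A_s|N_s)\le\Phi_0\le\log d.
\]
The bound on each partial sum passes to the limit, so the terms of the limiting series tend to zero. By stationarity and martingale convergence, they also tend to $H(A_0|R_0)-H(A_0|R_0,X_{-\infty}^0)$. This proves (iv).

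For a past $r$, let $\sigma_r$ be the strategy that draws each action from $\PP(A_0\in\cdot|R_0=r')$, where $r'$ is $r$ extended by the actions and outputs seen so far. By (i), (iv) and stationarity,
\begin{equation}
\begin{array}{c}
\mbox{given }(O_{-\infty}^{-1},X_0),\mbox{ the process }O_0^\infty\\
\mbox{is generated by }\sigma_{R_0}\mbox{ run from }\delta_{X_0}.
\end{array}\label{eq:fut}
\end{equation}

\emph{(b) The mean payoff.} Let $\PP(y_0^{L-1}\|a_0^{L-1},x)$ be the probability of the outputs $y_0^{L-1}$ when the actions $a_0^{L-1}$ are applied from state $x$. Define
\[
\imath_L\triangleq\log\frac{\PP(Y_0^{L-1}\|A_0^{L-1},X_0)}{\PP(Y_0^{L-1})}-\lambda\sum_{s=0}^{L-1}\gamma(X_s,A_s).
\]
Before the limit, the mean of the logarithm is $I(U',X_0;Y_0^{L-1})$, which is at least $I(U';Y_0^{L-1}|\tau)$. Lemma~\ref{lem:cmp}(3) and (\ref{eq:shift}) then give
\[
\E\imath_L\ge\frac1n\sum_{m=0}^{n-1}(J_{m+L}-J_m)\ge\frac{LJ_n-BL^2}{n}.
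\]
The left side is continuous in the law of $O_0^{L-1}$, among laws compatible with the kernels. So $\E\imath_L\ge Lg(\xi)$ in the limit. From here on, we work with the limit process.

\emph{(c) The pathwise payoff.} By (\ref{eq:fut}) and Bayes' rule,
\begin{align*}
\log\PP(Y_0^{L-1}\|A_0^{L-1},X_0)={}&\sum_{s=0}^{L-1}\log\PP(Y_s|R_s,A_s)\\
&+\log\frac{\PP(X_0|R_L)}{\PP(X_0|R_0)}.
\end{align*}
The last term has $L^1$ norm at most $2\log d$.

The Shannon--McMillan theorem states that, for a stationary finite-alphabet process, $L^{-1}\log\PP(Y_0^{L-1})$ converges in $L^1$ to a shift-invariant function \cite{gray}. Together with the ergodic theorem, this shows that $\imath_L/L$ converges in $L^1$ to a shift-invariant $\psi$. By (b), $\E\psi\ge g(\xi)$.

Up to null sets, an invariant function is measurable with respect to the past, and also with respect to the future. By (\ref{eq:fut}), the past and the future are independent given $(R_0,X_0)$. So $\psi$ is a function of $(R_0,X_0)$, and invariance gives
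\begin{equation}
\psi=\psi(R_0,X_0)=\psi(R_L,X_L)\quad\mbox{a.s.}\label{eq:inv}
\end{equation}

Again by (\ref{eq:fut}), the difference
\[
\E\{\imath_L|R_0,X_0\}-J_L(\delta_{X_0},\sigma_{R_0})
\]
is the relative entropy of the law of $Y_0^{L-1}$ given $(R_0,X_0)$ with respect to its unconditional law. Its mean is $I(R_0,X_0;Y_0^{L-1})$, which is at most
\[
\log d+H(O_0^{L-1})-L\,H(O_0|O_{-\infty}^{-1})=o(L).
\]
Therefore
\begin{equation}
J_L(\delta_{X_0},\sigma_{R_0})/L\to\psi(R_0,X_0)\quad\mbox{in }L^1.\label{eq:L1}
\end{equation}
In particular, we may take $|\psi(r,x)|\le B$ everywhere.

\emph{(d) The automaton.} Define the \emph{label} of a past $r$ to be the function
\[
\chi_r(x)\triangleq\eps\lfloor\psi(r,x)/\eps\rfloor,
\]
with domain $\{x:\PP(X_0=x|R_0=r)>0\}$. There are finitely many labels. Let ${\cal L}$ be the set of those that have positive probability.

The finite measure $1_{\{x\in{\rm dom}\chi_r\}}\PP_{R_0}(dr)$ on pairs $(r,x)$ is absolutely continuous with respect to the law of $(R_0,X_0)$. So, by (\ref{eq:L1}), the set of pasts $r$ that satisfy
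\begin{equation}
J_L(\delta_x,\sigma_r)\ge L(\chi_r(x)-\eps),\quad\forall x\in{\rm dom}\chi_r,\label{eq:good}
\end{equation}
has probability tending to one as $L\to\infty$. Fix $L\ge(\log d)/\eps$ so large that each label in ${\cal L}$ is carried by a set of such pasts of positive probability.

By (\ref{eq:fut}) and (\ref{eq:inv}), almost every $r$ also has the following property. Run $\sigma_r$ for $L$ steps from any $x\in{\rm dom}\chi_r$. Let $r'$ be the extended past and $x'$ the final state. Then, almost surely,
\begin{equation}
\chi_{r'}\in{\cal L},\quad x'\in{\rm dom}\chi_{r'},\quad\chi_{r'}(x')=\chi_r(x).\label{eq:closed}
\end{equation}
For each $\chi\in{\cal L}$, fix a past $r(\chi)$ with label $\chi$ that satisfies (\ref{eq:good}) and (\ref{eq:closed}).

The automaton stores a label $\chi$ and runs $\sigma_{r(\chi)}$ for $L$ steps, recording the actions and outputs. It then replaces $\chi$ by the label of the extension of $r(\chi)$, erases the record, and repeats. This is a finite-memory strategy.

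Start it with label $\chi$, from a PM $\xi'$ carried by ${\rm dom}\chi$. By (\ref{eq:closed}), at the beginning of every block the current label assigns the value $\chi(X_1)$ to the current state. By (\ref{eq:good}) and Lemma~\ref{lem:cmp}(4) and~(1), every block pays at least $L(\E\chi(X_1)-\eps)-\log d$. Hence
\[
G(\xi')\ge\sum_x\xi'(x)\chi(x)-2\eps.
\]

By (ii), $\Xi^*$ is almost surely carried by ${\rm dom}\chi_{R_0}$. Using (iii) and (ii), we conclude that
\begin{align*}
G(\xi)&\ge\E G(\Xi^*)\ge\E\chi_{R_0}(X_0)-2\eps\\
&\ge\E\psi-3\eps\ge g(\xi)-3\eps.
\end{align*}
Since $\eps$ was arbitrary, $G(\xi)\ge g(\xi)$.
\end{proof}

The last remark describes the limits of these results.

\begin{remark}(On the hypotheses and conclusions)

{\bf Exact optimality equations.} The tolerance in (\ref{eq:acoe}) cannot be set to zero, even for finite alphabets. Let the echo phase in the proof of Theorem~\ref{thm:sharp} last forever. Then $g=\phi$, and $V_n(\mu)-n\widehat g(\mu)\to\infty$ for the uniform $\mu$. By Theorem~\ref{thm:inf}(3), no bounded $h$ solves ${\cal T}h=h+\widehat g$.

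{\bf Compactness.} The total boundedness in (A2) cannot be replaced by compactness of $\X$ and weak continuity of the kernels. Let $\X=\{0,1\}^{\mathbb N}$ evolve by the left shift, and let $\A=\Y=\{0,1\}$. Let $Y_t$ be $A_t$ times the first coordinate of $X_t$, and let the cost be zero. Then $v_n(\delta_x)=(x_1+\dots+x_n)\log2$, so $v_n(\delta_x)/n$ need not converge.

{\bf Rates of convergence.} No rate in Theorem~\ref{thm:inf}(1) can be computed from the data of a general finite POMDP. When $\Y$ is a singleton, $g$ is the long-run value of a blind decision process, and no algorithm approximates that value \cite{mhc,csz}.

{\bf Operational meaning.} All statements above concern the directed information problem. Corollary~\ref{cor:cap} supplies the limit that is assumed in \cite[Theorem~2.2]{cls}. We do not remove the stability condition in the achievability part of that theorem.
\end{remark}

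\section{Conclusion}\label{sec:conc}

We have quantified the value of the second information state in signalling and control, for bounded costs and a bounded information radius. With $d$ hidden states, it is worth at most $\frac{d-1}2\log n+O(1)$ nats per block, and the coefficient is sharp. Up to this loss, the meta DP is the DP of a classical POMDP. For time-invariant models that satisfy (A2), the long-run value exists and has the form $\int g\,d\mu$. For finite alphabets, it is approached by finite automata.

Two questions remain open here. One is the optimal loss per block when the blocks are very short compared with the horizon, where Theorem~\ref{thm:sharp} does not match Theorem~\ref{thm:red}. The other is to find conditions under which the results extend to unbounded costs.

\end{document}
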